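# Stochastic Bayesian Optimization with Unknown Context Distribution: Optimal Regret at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) is often applied to functions of a decision and a random context, where the context is uncontrollable and is seen only after the decision. We consider maximizing the expectation of such a function under an unknown context distribution, and determine the optimal Bayesian cumulative regret up to logarithmic factors. For a Matérn-$\nu$ prior, noise level $\sigma\in[0,1]$ and a $d$-dimensional context distribution with $\nu+d/2>1$, it is $1+\sigma\sqrt T+T^{1/2-\nu/d}$. For the squared exponential prior it is $1+\sigma\sqrt T$. Thus, with exact evaluations, the regret is polynomially smaller than $\sqrt T$, although the rewards remain random. The upper bound is attained by an upper confidence bound (UCB) on the empirical average of the function. The lower bound holds even for algorithms that know the distribution. We also prove that averaging pointwise UCBs, as the algorithm SBO-KDE does, is polynomially suboptimal, and remains so with the true density.

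## 1 Introduction

Bayesian optimization (BO) maximizes an expensive black-box function by using a Gaussian process (GP) posterior to select evaluations. In inventory control, portfolio selection and many simulation problems, the outcome $f(x,c)$ depends on both a decision $x$ and a random context $c$. The natural objective is $\mathbb E_{c\sim P}[f(x,c)]$, and $P$ must usually be learned from the contexts observed along the way.

Huang et al. (2024) studied this problem for continuous contexts of dimension $D_c$. Their algorithm SBO-KDE averages the pointwise UCB against a kernel density estimate (KDE) of $P$. They bounded its Bayesian cumulative regret by $\tilde O(\sqrt{T\gamma_T}+T^{(2+D_c)/(4+D_c)})$, where $\gamma_T$ is the information gain on the joint space. Micheli et al. (2025) later obtained $\tilde O(\sqrt T)$ for functions in the reproducing kernel Hilbert space (RKHS) of the squared exponential (SE) kernel.

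These bounds leave open how much it costs not to know $P$, and how the context dimension really enters. The rate $\sqrt T$ may look final, because $t$ contexts determine an expectation only to accuracy $t^{-1/2}$. However, the usual $\sqrt T$ lower bounds for BO come from observation noise, and in many simulators the context is the only source of randomness.

In this paper, we show that the optimal regret under a Matérn-$\nu$ prior is
$$\tilde\Theta\big(1+\sigma\sqrt T+T^{1/2-\nu/d}\big),\tag{1}$$
whether or not $P$ is known. Here $d\le D_c$ is the intrinsic dimension of $P$, and the lower bound assumes $\nu+d/2>1$. Without noise, the regret is polylogarithmic exactly when $d\le2\nu$. The exponents do not depend on the decision dimension.

The upper bound follows from a theorem for general kernels and context spaces, and needs no density estimate. Finally, we show that for fixed $\sigma>0$ and $\nu>2$, SBO-KDE has regret $\tilde\Omega(T^{1/2+\eta})$ for an explicit $\eta>0$. The loss comes from the order in which it takes the average and the confidence bound.

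## 2 Background

### 2.1 Bayesian Optimization

Let $\mathcal X=[0,1]^{D_x}$ and let $\mathcal C$ be a compact metric space. We assume that $f\sim\mathcal{GP}(0,k)$ on $\mathcal X\times\mathcal C$ has continuous paths and variance at most one. Observations are $y_i=f(x_i,c_i)+\epsilon_i$, with independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$. The kernel and $\sigma\in[0,1]$ are known.

Given $\mathcal D_{t-1}=\{(x_i,c_i,y_i)\}_{i<t}$, the posterior has mean $\mu_t$, covariance $k_t$ and standard deviation $\sigma_t$. We write $\mathrm{ucb}_t=\mu_t+\sqrt{\beta_t}\,\sigma_t$. The RKHS is $\mathcal H$, with norm $\|\cdot\|$ and feature map $\phi(x,c)=k((x,c),\cdot)$.

Our main examples have $\mathcal C=[0,1]^{D_c}$. At distance $\rho$ and length scale $\lambda$, the SE and Matérn-$\nu$ kernels equal, respectively,
$$e^{-\rho^2/(2\lambda^2)}\qquad\text{and}\qquad\frac1{\Gamma(\nu)}\int_0^\infty e^{-\rho^2/(4\lambda^2s)}s^{\nu-1}e^{-s}\,ds.\tag{2}$$

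Throughout, $T\ge3$, and $a\lesssim b$ means $a\le C(\log T)^Cb$ for a constant $C$.

### 2.2 Stochastic Bayesian Optimization

In round $t$, the algorithm chooses $x_t$ and then observes $c_t$ and $y_t$. The contexts are i.i.d. from $P$, independently of $f$, the noise and the algorithm's random seed. Let $F(x)=\int f(x,c)\,P(dc)$, let $x^*$ maximize $F$, and let $\Delta(x)=F(x^*)-F(x)$. The Bayesian cumulative regret is
$$\mathrm{BCR}(T)=\mathbb E\sum_{t\le T}\Delta(x_t).$$

**Random contexts.** Kirschner and Krause (2019) introduced UCB at the kernel mean embedding of a known context distribution. Kirschner et al. (2020) discussed its version for the empirical distribution. The algorithm we analyze is this rule with a lazily updated empirical distribution, so our contribution is the analysis. Distributionally robust methods for the same protocol appear in Kirschner et al. (2020), Huang et al. (2024) and Micheli et al. (2025). All the guarantees in these works are of order at least $\sqrt T$.

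**BO without contexts.** For fixed $\sigma>0$, Scarlett (2018) identified the rate $\sqrt T$ in one dimension. Iwazaki (2025) and Takeno and Iwazaki (2026) proved high-probability $\tilde O(\sqrt T)$ bounds for smooth priors in any dimension. Zheng (2026) proved such bounds in expectation, for SE and Matérn $\nu>2$, by counting near-optimal cells. We use the same localization strategy. Ota (2026) bounds the diameter of the near-optimal set of a GP, a result closely related to our Lemma 1(i).

**Variance reduction.** Subtracting a fitted approximation improves the Monte Carlo rate for $\nu$-smooth integrands to $n^{-1/2-\nu/d}$ (Bakhvalov 1959). Oates et al. (2017) developed a kernel version of this idea. Verma et al. (2023) used control variates to improve constants in bandit regret. In our problem, the nodes are uncontrolled, the integrand changes with each adaptive decision, and the integrating measure is unknown.

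### 2.3 Complexity of the Context

We measure how hard it is to approximate $f(x,\cdot)$ at a single decision, using Kolmogorov widths.

**Definition 1.** Numbers $1=w_0\ge w_1\ge\cdots$ are *context widths* if, for every $x$ and $m$, some subspace of $\mathcal H$ of dimension at most $m$ is within distance $w_m$ of $\phi(x,c)$ for all $c\in\operatorname{supp}P$. We write $W_T=\sum_{m=0}^{T-1}w_m^2$.

**Definition 2.** A distribution $P$ on $[0,1]^{D_c}$ is *$d$-regular*, for $d>0$, if there is $C_P$ such that the following holds for all $r\le1$. Every ball of radius $r$ has mass at most $C_Pr^d$, and $\operatorname{supp}P$ is covered by $C_Pr^{-d}$ such balls.

Every distribution with a bounded density is $D_c$-regular. A bounded density on a compact smooth $d$-dimensional submanifold gives a $d$-regular distribution.

## 3 Stochastic Bayesian Optimization with Empirical Quadrature

We first bound the regret of UCB on the empirical average, which we call SBO-EQ. We then prove a matching lower bound, and a larger lower bound for SBO-KDE.

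### 3.1 SBO-EQ

In round $t\ge2$, let $n$ be the largest power of two smaller than $t$. The empirical average $\hat F_n(x)=\frac1n\sum_{i\le n}f(x,c_i)$ has posterior mean and variance
$$m_t(x)=\frac1n\sum_{i\le n}\mu_t(x,c_i),\qquad s_t^2(x)=\frac1{n^2}\sum_{i,j\le n}k_t\big((x,c_i),(x,c_j)\big).\tag{3}$$
Errors at different contexts can cancel in $s_t(x)$, whereas they add up in the average of $\sigma_t(x,c)$.

> **Algorithm 1: SBO-EQ**
>
> **Parameter:** $\beta>0$
>
> 1. Choose any $x_1$, and observe $c_1,y_1$.
> 2. For $t=2,3,\dots$:
>    - Compute $m_t$ and $s_t$ by (3).
>    - Choose $x_t\in\arg\max_{x\in\mathcal X}\{m_t(x)+\sqrt{\beta\log t}\,s_t(x)\}$.
>    - Observe $c_t,y_t$, and update the posterior.

Let $\Phi(x)=\int\phi(x,c)\,P(dc)$. For $g\in\mathcal H$, let $\bar g(x)=\int g(x,c)\,P(dc)$. Write $B(z,r)=\{x\in\mathcal X:|x-z|\le r\}$.

**Assumption 1.** There are $\theta\in(0,2]$, $\alpha\in(0,\theta/2]$ and $K\ge2\sqrt{D_x}$ such that, with $L(r)=K\log(e+1/r)$, the following hold for all $z\in\mathcal X$ and $r>0$.

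- **(a)** $\|\phi(x,c)-\phi(z,c)\|\le L(r)r^\alpha$ for all $x\in B(z,r)$ and $c\in\mathcal C$.
- **(b)** On $B(z,r)$, the map $\Phi$ is uniformly within $L(r)r^\theta$ of an affine map.
- **(c)** Some $g\in\mathcal H$ with $\|g\|\le1$ satisfies $\bar g(x)-\bar g(x')\ge r^\theta/K$ whenever $|x-z|\le r$ and $|x'-z|\ge Kr$.

Parts (a) and (b) concern smoothness in the decision only. Part (c) says that the prior can place a peak anywhere.

**Theorem 1.** Under Assumption 1, SBO-EQ with $\beta\ge4+4D_x/\alpha$ satisfies
$$\mathrm{BCR}(T)\lesssim\sigma\sqrt T+\sqrt{W_T}+T^\kappa,\qquad\kappa=\frac{\theta-2\alpha}{2\theta-2\alpha}.$$
The hidden constants depend only on $D_x,K,\theta,\alpha,\beta$.

The bound is always $\tilde O(\sqrt T)$, whatever the context space. For priors that are smooth in the decision, $\theta=2$ and $\alpha=1$, so it becomes $\tilde O(\sqrt{\sigma^2T+W_T})$.

The proof, in Appendix A.3, has three steps. First, near-optimal decisions occupy only a few small balls. The sampling error $\hat F_n-F$ is nearly constant on each ball, so it hardly affects comparisons between decisions. Second, the GP can barely distinguish the empirical distribution from a bounded reweighting of $P$. New observations are therefore almost unbiased measurements of $\hat F_n$. Third, the posterior mean acts as a control variate. This gives a martingale whose variance is the accumulated prediction error inside one ball, which $W_T$ controls.

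**Proposition 1.**

1. For the Matérn kernel with any $\nu>0$ and a $d$-regular $P$, Assumption 1 holds with $\theta=\min\{2,\nu+d/2\}$ and $\alpha=\min\{\nu,\theta/2\}$. Moreover, $w_m=O(m^{-\nu/d})$ and $\kappa\le\max\{0,1/2-\nu/d\}$.
2. Suppose that $k$ is the product of an SE kernel on $\mathcal X$ and a kernel $k_{\mathcal C}$ with $\iint k_{\mathcal C}\,dP\,dP>0$. Then Assumption 1 holds with $\theta=2$ and $\alpha=1$. If $k_{\mathcal C}$ is also SE, then $W_T=O(1)$.

### 3.2 The Optimal Regret

**Theorem 2.** Let $k$ be Matérn-$\nu$ and let $P$ be $d$-regular. For every $\nu>0$, SBO-EQ with $\beta$ as in Theorem 1 satisfies
$$\mathrm{BCR}(T)\lesssim1+\sigma\sqrt T+T^{1/2-\nu/d}.$$
If $\nu+d/2>1$, then every algorithm, even one that knows $P$ and $T$, satisfies
$$\mathrm{BCR}(T)\gtrsim1+\sigma\sqrt T+T^{1/2-\nu/d}.$$
For the SE kernel and any $P$, both bounds hold with the rate $1+\sigma\sqrt T$. All hidden constants are independent of $\sigma\in[0,1]$.

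The lower bound holds for each fixed $P$ under the GP prior itself. Its condition is met whenever $d\ge2$, and whenever the paths are differentiable, as Huang et al. (2024) assume. Since $\alpha\ge\min\{1,\nu/2\}$, the algorithm does not need to know $d$.

To prove the lower bound (Appendix A.5), we tilt $f$ around the current decision and cancel the tilt at each observation with a small bump. An algorithm with small regret keeps its decisions close together, so the bumps are low. It cannot choose its contexts, so the bumps are rarely narrow. Their total RKHS norm is therefore small, and the slope of $F$ remains uncertain.

### 3.3 SBO-KDE

Consider any rule that, after a fixed number of initial rounds, chooses
$$x_t\in\arg\max_{x\in\mathcal X}\int\mathrm{ucb}_t(x,c)\,Q_t(dc),\tag{4}$$
where $Q_t$ is a probability measure computed from $\mathcal D_{t-1}$.

**Theorem 3.** Let $k$ be Matérn-$\nu$ with $\nu>2$, let $P$ be $d$-regular, and fix $\sigma>0$. Suppose that $\liminf_t\beta_t>0$, and that $\mathbb P(Q_t\le C_QP)\to1$ for some constant $C_Q$. Then rule (4) satisfies
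$$\mathrm{BCR}(T)\gtrsim T^{\frac12+\frac{d}{2(\nu-1)(2\nu+d)}}.$$
This applies to $Q_t=P$. It also applies, with $d=D_c$, to SBO-KDE with a Gaussian KDE of bandwidths $\Theta(t^{-1/(4+D_c)})$ integrated over $\mathcal C$, provided the density of $P$ is bounded above and away from zero on $\mathcal C$.

The reason, made precise in Appendix A.6, is that rule (4) keeps exploring until it knows the slope of $f(\cdot,c)$ at most individual contexts. Only the average slope matters for the objective. Table 1 compares the resulting exponents.

| $D_c$ | 1 | 4 | 10 | 20 |
|---|---|---|---|---|
| KDE term in the bound of Huang et al. (2024) | 3/5 | 3/4 | 6/7 | 11/12 |
| Lower bound for SBO-KDE, fixed $\sigma>0$ | 5/9 | 35/54 | 13/18 | 23/30 |
| Optimal, fixed $\sigma>0$ | 1/2 | 1/2 | 1/2 | 1/2 |
| Optimal, $\sigma=0$ | 0 | 0 | 1/4 | 3/8 |

*Table 1: Exponents of $T$ for the Matérn-5/2 prior.*

## 4 Conclusion

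We have determined the optimal Bayesian regret of stochastic BO for Matérn and SE priors at every noise level, up to logarithmic factors. Not knowing the context distribution costs at most such factors. A UCB on the empirical average attains the optimal rate, while the average of pointwise UCBs can miss it by a power of $T$.

The logarithmic factors are not optimized, and their exponent grows with $D_x$. The lower bound leaves out the case $\nu+d/2\le1$, and Theorem 3 does not cover the robust variant DRBO-KDE. We also assume a known prior and exact maximization of the acquisition function.

## A Detailed Proofs

### A.1 Notation and Standard Tools

Let $\ell=\log T$ and $\phi_i=\phi(x_i,c_i)$. The constant $C$ may change from line to line. "With high probability" (w.h.p.) means with probability at least $1-T^{-b}$ for any prescribed constant $b$, on which hidden constants may depend. We may therefore take union bounds over $T^{O(1)}$ events. The net $\mathcal N_r$ is a fixed maximal $r$-separated subset of $\mathcal X$.

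For $v\in\mathcal H$, let $f[v]$ be the associated Gaussian variable of variance $\|v\|^2$, so that $f[\phi(x,c)]=f(x,c)$. Given $\mathcal D_{t-1}$ and $x_t$, it is Gaussian with standard deviation $|v|_t$, where
$$|v|_t^2=\min_{a\in\mathbb R^{t-1}}\Big\|v-\sum_{i<t}a_i\phi_i\Big\|^2+\sigma^2|a|^2.\tag{5}$$
By Cauchy–Schwarz, every $g\in\mathcal H$ satisfies
$$\langle g,v\rangle\le|v|_t\Big(\|g\|^2+\sigma^{-2}\sum_{i<t}g(x_i,c_i)^2\Big)^{1/2}.\tag{6}$$
If $g$ vanishes at the observed points, the sum is omitted and $\sigma=0$ is allowed.

**Gaussian suprema.** Consider a centered GP on a bounded Euclidean set, with Hölder increments in $L^2$ and standard deviations at most $\tau$. By the Dudley and Borell–TIS inequalities (Adler and Taylor 2007), the supremum of its absolute value has sub-Gaussian norm at most
$$C\tau\sqrt{\log(e+1/\tau)}.\tag{7}$$

**Martingales.** Let $Z_i$ be Hilbert-valued martingale differences with $\|Z_i\|\le a$, and let $V_t=\sum_{i\le t}\mathbb E_{i-1}\|Z_i\|^2$. If $V_T\le V$, then Pinelis (1994) gives
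$$\mathbb P\Big(\max_{t\le T}\Big\|\sum_{i\le t}Z_i\Big\|\ge y\Big)\le2e^{-y^2/(2V+2ay/3)}.$$
For general $V_T$, stopping at dyadic levels of $V_t$ shows that, w.h.p.,
$$\Big\|\sum_{i\le t}Z_i\Big\|\lesssim a+\sqrt{V_t}\quad\text{for all }t\le T.\tag{8}$$
In particular, adapted variables $X_i\in[0,1]$ satisfy $\sum_i\mathbb E_{i-1}X_i\lesssim1+\sum_iX_i$ w.h.p.

**Determinants.** Let $\Sigma=\int v\otimes v\,\mu(dv)$. Suppose that $\mu$ has mass at most $M$ and is carried by vectors of norm at most one within distance $\rho$ of an $m$-dimensional subspace. Hadamard's inequality in a basis adapted to this subspace gives, for $\omega>0$,
$$\log\det(\mathrm{Id}+\Sigma/\omega)\le m\log(1+M/\omega)+M\rho^2/\omega\tag{9}$$
(cf. Vakili et al. 2021).

Now suppose that the vectors $\phi_t$, $t\in I$, are within $\rho$ of such a subspace, and that $\omega\ge\sigma^2$. Discarding the other observations and raising the noise variance to $\omega$ only increases posterior variances. The determinant identity of Srinivas et al. (2010, Lemma 5.3) then gives
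$$\sum_{t\in I}\log\big(1+\sigma_t^2(x_t,c_t)/\omega\big)\le m\log(1+T/\omega)+|I|\rho^2/\omega.\tag{10}$$

### A.2 The Near-Optimal Set

**Lemma 1.** Under Assumption 1, let $r,\epsilon\ge T^{-C}$.

- **(i)** $\mathbb P(\exists x:\Delta(x)\le\epsilon,\ |x-x^*|\ge r)\lesssim\epsilon/r^\theta$.
- **(ii)** The expected number of $z\in\mathcal N_r$ with $\min_{B(z,r)}\Delta\le\epsilon$ is $\lesssim(1+\epsilon/r^\theta)^{D_x/\theta}$.
- **(iii)** For fixed $\eta>0$, with probability at least $1-\eta$, all $x$ satisfy $|x-x^*|^\theta\lesssim\Delta(x)+1/T$.
- **(iv)** With probability at least a constant $p_0>0$, we have $\Delta(x)\ge1$ whenever the first coordinate $x^{(1)}$ lies outside $[1/4,3/4]$.

*Proof.* We use a Gaussian version of the winner-gap argument of Beier and Vöcking (2006). Let $X_R$ count the points $z\in\mathcal N_R$ with $\min_{B(z,R)}\Delta\le\epsilon$ and $|z-x^*|\ge KR$.

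Fix $z$ such that $\{x\in\mathcal X:|x-z|\ge KR\}$ is nonempty. Take $g$ from Assumption 1(c) at radius $R$, and define
$$M(F)=\max_{B(z,R)}F-\max_{|x-z|\ge KR}F,\qquad\delta=2K\epsilon/R^\theta,$$
$$E_j=\{M(F-j\delta\bar g)\in[-\epsilon,0]\}.$$
If $z$ is counted, then $E_0$ occurs. Adding $\delta\bar g$ to any function raises $M$ by at least $2\epsilon$. Hence $E_1,E_2,\dots$ are disjoint, and each implies $M(F)>0$, and so $|x^*-z|<KR$.

For $y\ge1$ and $j\delta y\le1$, the Cameron–Martin formula gives
$$\mathbb P(E_j)=\mathbb E\big[\mathbf 1_{E_0}e^{-j\delta f[g]-j^2\delta^2\|g\|^2/2}\big]\ge e^{-3/2}\big(\mathbb P(E_0)-e^{-y^2/2}\big).$$
If $\delta y\le1$, summing over $1\le j\le1/(\delta y)$ yields
$$\mathbb P(E_0)\le10\,\delta y\,\mathbb P(|x^*-z|<KR)+e^{-y^2/2}.$$
At most $C$ net points are within $KR$ of $x^*$. Therefore
$$\mathbb EX_R\le C\delta y+|\mathcal N_R|e^{-y^2/2}.$$
We take $y=C\sqrt\ell$ large enough to make the last term negligible.

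For (i), take $R=r/(K+1)$. The event in question implies $X_R\ge1$, and the claim is trivial if $\delta y>1$.

For (ii), take $R=\max\{r,(2Ky\epsilon)^{1/\theta}\}$. Then $\{\Delta\le\epsilon\}$ is covered by $C+X_R$ balls of radius $R$, and $\mathbb EX_R\le C$. Each of these meets at most $C(R/r)^{D_x}$ of the balls $B(z,r)$, $z\in\mathcal N_r$.

For (iii), apply (i) at the $O(\ell)$ radii $r=2^jT^{-1/\theta}\le\sqrt{D_x}$, with $\epsilon=r^\theta/(C\ell^C)$.

For (iv), choose a constant $C$ with $\mathbb P(\sup|F|\le C)\ge1/2$. Take $g$ from (c) at the center of $\mathcal X$, with $r=1/(4K)$. Shifting this event by a large constant multiple of $g$ puts it inside the desired event. The shifted event has positive probability by Cameron–Martin. ∎

### A.3 Proof of the Regret Bound of SBO-EQ

Let $\hat\Phi_n(x)=\frac1n\sum_{i\le n}\phi(x,c_i)$ and $\mathcal E_n=\hat\Phi_n-\Phi$. Then $s_t(x)=|\hat\Phi_n(x)|_t$ and $\hat F_n(x)-F(x)=f[\mathcal E_n(x)]$. We first bound how the sampling error varies with the decision.

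**Lemma 2.** W.h.p., for all $n\le T$ and $x,x'\in\mathcal X$, both $\|\mathcal E_n(x)-\mathcal E_n(x')\|$ and $|f[\mathcal E_n(x)-\mathcal E_n(x')]|$ are $\lesssim|x-x'|^\alpha n^{-1/2}+1/T$.

*Proof.* Consider first pairs of points in the net of radius $T^{-1/\alpha}$. The first bound follows from (8) and Assumption 1(a). The second then follows from a Gaussian tail bound, conditionally on the contexts. Moving from net points to arbitrary points costs $\lesssim1/T$, by (a) and (7). ∎

Next we replace the empirical distribution by a bounded, possibly signed, reweighting of $P$. The proof uses ridge leverage scores, as in Bach (2017). Its removal of high-leverage points is in the spirit of Cohen et al. (2015).

**Lemma 3.** For $n\le T$, there are functions $q_x:\mathcal C\to[-C\ell,C\ell]$, determined by $P$ and $c_1,\dots,c_n$, such that w.h.p., for all $x$,
$$\Big\|\hat\Phi_n(x)-\int q_x(c)\phi(x,c)\,P(dc)\Big\|\lesssim\frac{\sqrt{W_T}}n.$$

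*Proof.* By Assumption 1(a), it suffices to treat the net of radius $T^{-1/\alpha}$, and to use the nearest net point for other $x$. Fix $x$ in this net and drop it from the notation.

*Step 1: finding a set of low leverage.* Let $U\subseteq\operatorname{supp}P$ satisfy $P(U)\le\pi$, where $\pi\in[1/n,1]$. Put
$$m=\Big\lfloor\frac{n\pi}{4\log(1+n^2)}\Big\rfloor,\qquad\omega=4w_m^2+\frac1n,\qquad M_S=\omega\,\mathrm{Id}+n\int_S\phi\otimes\phi\,dP.$$
Let $G(S)=\log\det(M_S/\omega)\ge0$. By (9), $G(U)\le n\pi/2$. Define $S_0=U$ and
$$S_{j+1}=\{c\in S_j:\langle\phi(c),M_{S_j}^{-1}\phi(c)\rangle\le1\}.$$
Concavity of $\log\det$ gives
$$G(S_j)-G(S_{j+1})\ge\operatorname{tr}\big(M_{S_j}^{-1}(M_{S_j}-M_{S_{j+1}})\big)\ge nP(S_j\setminus S_{j+1}).$$
Thus $S=\bigcap_jS_j$ satisfies $P(U\setminus S)\le\pi/2$. Since $M_{S_j}\to M:=M_S$ in norm,
$$\langle\phi(c),M^{-1}\phi(c)\rangle\le1\quad\text{for all }c\in S.\tag{11}$$

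*Step 2: defining the weights on $S$.* Put
$$v=\frac1n\sum_{i\le n}\mathbf 1_S(c_i)\phi(c_i)-\int_S\phi\,dP,\qquad q(c)=1+n\langle\phi(c),M^{-1}v\rangle.$$
Then
$$\frac1n\sum_{i\le n}\mathbf 1_S(c_i)\phi(c_i)-\int_Sq\phi\,dP=\omega M^{-1}v.$$
By (11), $\|\omega M^{-1}\phi(c)\|^2\le\omega$ on $S$. Since $n\pi\ge1$, (8) gives $\|\omega M^{-1}v\|\lesssim\sqrt{n\pi\omega}/n$ w.h.p. Moreover,
$$n\pi\omega\lesssim(m+1)w_m^2+1\le2W_T.$$

For fixed $c\in S$, the variable $q(c)-1$ is the centered sum of the independent terms $\mathbf 1_S(c_i)\langle\phi(c),M^{-1}\phi(c_i)\rangle$. By (11), these are bounded by one, and their second moments sum to at most one. Bernstein's inequality gives $\mathbb E(|q(c)|-C\ell)_+\le T^{-b-1}$. By Fubini's theorem and Markov's inequality, truncating $q$ at $\pm C\ell$ changes its integral against $\phi$ by at most $1/T$ w.h.p.

*Step 3: iterating.* Start with $U=\operatorname{supp}P$ and $\pi=1$. Repeat Steps 1 and 2 with $(U\setminus S,\pi/2)$ until $\pi<1/n$. On the final remainder, set $q=1$. Its error is $\lesssim1/n$ by (8). Summing over the $O(\ell)$ pieces proves the lemma. ∎

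The next lemma bounds the accumulated prediction error inside one ball.

**Lemma 4.** Let $r\ge T^{-C}$ and $I\subseteq\{1,\dots,T\}$. If $x_t\in B(z,r)$ for all $t\in I$, then
$$\sum_{t\in I}\sigma_t^2(x_t,c_t)\lesssim W_T+|I|(\sigma^2+r^{2\alpha}).$$

*Proof.* The vectors $\phi_t$, $t\in I$, are within $\rho_m=w_m+L(r)r^\alpha$ of an $m$-dimensional subspace. Put $\omega_m=2\rho_m^2+\sigma^2+1/T$, and apply (10) to $I_m=\{t\in I:\sigma_t^2(x_t,c_t)\ge\omega_m\}$. This gives
$$|I_m|\log2\le m\log(1+T^2)+|I_m|/2.$$
Hence $|I_m|\le mJ$, where $J=\lceil6\log(1+T^2)\rceil$. If we sort the variances in decreasing order, those of ranks $mJ+1,\dots,(m+1)J$ are at most $\omega_m$. Summing over $m$ proves the claim. ∎

We can now count the rounds in which a ball is visited while the empirical average is still uncertain. Write $\mathcal R_T=\sigma\sqrt T+\sqrt{W_T}+T^\kappa$.

**Lemma 5.** For each $\epsilon\in[1/T,1]$, there is a deterministic radius $r$ with $r^\theta\le\epsilon\lesssim r^\theta$ and the following property. For every power of two $n<T$ and every $z\in\mathcal N_r$, the set
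$$I=\{t:n<t\le\min(2n,T),\ x_t\in B(z,r),\ s_t(x_t)\ge\epsilon\}$$
satisfies $|I|\epsilon\lesssim\mathcal R_T$ w.h.p.

*Proof.* Let $C_0\ge1$ be the constant in Step 4 below, which depends only on $D_x$. Let $r$ be the largest power of $1/2$ with $L(r)r^\theta\le\epsilon/(8C_0\ell)$. Put $N=|I|$ and $V=W_T+N(\sigma^2+r^{2\alpha})$. It suffices to prove
$$N\epsilon\lesssim\sqrt V.\tag{12}$$
Indeed, $\sqrt Nr^\alpha\le T^{1/2-\alpha/\theta}(N\epsilon)^{\alpha/\theta}$, so solving (12) for $N\epsilon$ gives the claim.

*Step 1: affine approximation.* For $i\in I$, let
$$a_i=\big(1,(x_i-z)/r\big)\in\mathbb R^{D_x+1},\qquad\Psi_i=\int q_{x_i}(c)\phi(x_i,c)\,P(dc).$$
By Assumption 1(b) and Lemmas 2 and 3, w.h.p. there is a linear map $A:\mathbb R^{D_x+1}\to\mathcal H$ such that
$$\sup_{x\in B(z,r)}\big\|\hat\Phi_n(x)-A\big(1,(x-z)/r\big)\big\|\le\delta,\qquad\max_{i\in I}\|\Psi_i-Aa_i\|\le\delta,$$
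where
$$\delta=L(r)r^\theta+C\ell^C\big(r^\alpha n^{-1/2}+\sqrt{W_T}/n\big)\ge1/T.$$
If $\delta>\epsilon/(4C_0\ell)$, then $\epsilon\lesssim r^\alpha n^{-1/2}+\sqrt{W_T}/n$, and (12) follows from $N\le n$.

So assume $\delta\le\epsilon/(4C_0\ell)$. The affine map is then bounded by 2 on $B(z,r)$. This set contains a segment of length $r/2$ from $z$ along each coordinate axis. Hence $\|A\|\le C_1$, where $C_1$ depends only on $D_x$.

*Step 2: a martingale.* Work in $\mathcal H\oplus\mathbb R^T$, and let $\mathbf e_i$ be the standard basis of the second summand. Let $\Pi_t$ project onto the orthogonal complement of $\{\phi_i+\sigma\mathbf e_i:i<t\}$. By (5), $|v|_t=\|\Pi_tv\|$. Define
$$Z_i=\mathbf 1\{i\in I\}\,\Pi_i\big(q_{x_i}(c_i)\phi_i-\Psi_i\big).$$
For $i>n$, the indicator, $\Pi_i$, $x_i$ and $q_{x_i}$ are determined before $c_i$ is drawn. Thus the $Z_i$ are martingale differences, with
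$$\|Z_i\|\lesssim1,\qquad\mathbb E_{i-1}\|Z_i\|^2\lesssim\mathbb E_{i-1}\big[\mathbf 1\{i\in I\}\sigma_i^2(x_i,c_i)\big].$$
By Lemma 4 and the remark after (8), their total conditional variance is $\lesssim V$ w.h.p.

Let $\mathcal U$ be a fixed $1/(2T)$-net, of size $T^{O(1)}$, of the ball of radius $C_1$ in $\mathbb R^{D_x+1}$. By (8), w.h.p.,
$$\Big\|\sum_{i\in I,\,i<t}\operatorname{sgn}(u\cdot a_i)Z_i\Big\|\lesssim\sqrt V\quad\text{for all }u\in\mathcal U\text{ and }t\le T.\tag{13}$$

*Step 3: directions of uncertainty.* For $t\in I$, define the unit vector $g_t=\Pi_t\hat\Phi_n(x_t)/s_t(x_t)$. Let $u_t\in\mathcal U$ be nearest to $A^*g_t$. Then
$$u_t\cdot a_t\ge s_t(x_t)-2\delta\ge\epsilon/2.\tag{14}$$
For $i\in I$ with $i<t$, we have $\Pi_ig_t=g_t$ and $g_t\perp\phi_i+\sigma\mathbf e_i$. Therefore
$$\langle g_t,\Psi_i\rangle=-\langle g_t,Z_i\rangle-\sigma q_{x_i}(c_i)\langle g_t,\mathbf e_i\rangle.$$
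The left side is within $2\delta$ of $u_t\cdot a_i$. Multiply by $\operatorname{sgn}(u_t\cdot a_i)$ and sum over $i$. Using (13) and $\sum_{i\in I}|\langle g_t,\mathbf e_i\rangle|\le\sqrt N$, we obtain
$$\sum_{i\in I,\,i<t}|u_t\cdot a_i|\le H:=2N\delta+C\ell^C\sqrt V.\tag{15}$$

*Step 4: counting.* We use the eluder argument of Russo and Van Roy (2013), in the $\ell_1$ form of Liu et al. (2022). Place the elements of $I$, in increasing order, into $\lfloor H/\epsilon\rfloor+1$ bins. By (15), each $t$ can be placed in a bin whose current members satisfy $\sum_i|u_t\cdot a_i|\le\epsilon$.

For this bin, the matrix $\Gamma=(\epsilon/C_1)^2\,\mathrm{Id}+\sum_ia_ia_i^\top$ satisfies $u_t^\top\Gamma u_t\le2\epsilon^2$. By (14) and Cauchy–Schwarz, $a_t^\top\Gamma^{-1}a_t\ge1/8$. So adding $t$ multiplies $\det\Gamma$ by at least $9/8$.

The determinant can grow by at most a factor $(1+2C_1^2T^3)^{D_x+1}$ in total. Each bin therefore has at most $C_0\ell$ members, and
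$$N\le C_0\ell(1+H/\epsilon)\le N/2+C\ell^C\sqrt V/\epsilon.$$
This proves (12). ∎

**Proof of Theorem 1.** For $t\ge2$, define the confidence overshoot
$$\xi_t=\sup_x\Big(|\hat F_n(x)-m_t(x)|-\sqrt{\beta\log t}\,s_t(x)\Big)_+.$$
Condition on $\mathcal D_{t-1}$. On the net of radius $t^{-2/\alpha}$, the expected overshoots sum to at most $Ct^{2D_x/\alpha-\beta/2}\le Ct^{-2}$. Conditioning only decreases the variances of increments. Hence (a) and (7) extend this bound to all of $\mathcal X$, giving $\mathbb E\xi_t\lesssim t^{-2}$.

The choice of $x_t$ implies
$$\hat F_n(x^*)-\hat F_n(x_t)\le2\sqrt{\beta\log t}\,s_t(x_t)+2\xi_t.$$
With probability at least $1-T^{-2}$, Lemma 2 holds and Lemma 5 holds for all $n$, all $\epsilon=2^j/T\le1$ and all $z$. By Cauchy–Schwarz and (7), the complementary event contributes $O(1)$ to the regret. So does the first round.

On the good event, there is a deterministic $\Lambda=C\ell^C$ such that
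$$\Delta(x_t)\le\Lambda\max\big\{s_t(x_t),\ |x_t-x^*|^\alpha t^{-1/2},\ \xi_t+1/T\big\}.$$
We split the rounds according to which term attains the maximum.

*First term.* Here $s_t(x_t)\in[1/T,1]$. Fix $n$ and $\epsilon=2^j/T$, and consider the rounds with $\epsilon\le s_t(x_t)<2\epsilon$. Their decisions lie in balls $B(z,r)$ from Lemma 5 that meet $\{\Delta\le2\Lambda\epsilon\}$. By Lemma 5, the rounds in each ball contribute $\lesssim\mathcal R_T$. By Lemma 1(ii), the expected number of these balls is $\lesssim1$. There are $O(\ell^2)$ pairs $(n,\epsilon)$, so the total is $\lesssim\mathcal R_T$.

*Second term.* Let $\rho=t^{-1/(2\theta-2\alpha)}$, so that $\rho^\alpha t^{-1/2}=\rho^\theta=t^{\kappa-1}$. If $|x_t-x^*|\le\rho$, the regret of the round is $\lesssim t^{\kappa-1}$.

Otherwise, $r\le|x_t-x^*|<2r$ for one of $O(\ell)$ radii $r=2^j\rho$, and $\Delta(x_t)\le2\Lambda r^\alpha t^{-1/2}$. By Lemma 1(i), this has probability $\lesssim r^{\alpha-\theta}t^{-1/2}$. Its expected contribution is thus $\lesssim r^{2\alpha-\theta}/t\le t^{\kappa-1}$, since $2\alpha\le\theta$. Summing over $j$ and $t$ gives $\lesssim T^\kappa$.

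*Third term.* These rounds contribute $\lesssim1+\sum_t\mathbb E\xi_t\lesssim1$. ∎

### A.4 Proof of Proposition 1

**Local polynomial approximation.** Suppose that a stationary kernel has a spectral measure $\mu$ with $\mu(|\omega|>R)\le CR^{-2\gamma}$. Represent its features by $e^{i\omega\cdot x}\in L^2(\mu)$. On a ball of radius $r\le2$, approximate the feature by its Taylor polynomial of degree less than $j$ when $|\omega|\le1/r$, and by zero otherwise. The error is at most
$$\Big(\int\min\{1,|r\omega|^{2j}\}\,d\mu\Big)^{1/2}\le Cr^{\min\{\gamma,j\}},\tag{16}$$
with an extra factor $\sqrt{\log(e+1/r)}$ if $\gamma=j$. Projecting the coefficients onto the closed real span of the features does not increase this error. The Matérn kernel has $\gamma=\nu$, and the SE kernel allows every $\gamma$.

For $r>1$, parts (a) and (b) of Assumption 1 are trivial and (c) is vacuous. So we consider $r\le1$.

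**Matérn kernel.** Taking $j=1$ in (16) gives (a). Now take $j>\nu$, and cover $\operatorname{supp}P$ by $C_Pr^{-d}$ balls of radius $r$. This shows that
$$\{\phi(x,c):x\in B(z,r),\ c\in\operatorname{supp}P\}\text{ is within }Cr^\nu\text{ of a subspace of dimension at most }Cr^{-d}.\tag{17}$$
In particular, $w_m=O(m^{-\nu/d})$.

By $d$-regularity, $\iint e^{-|c-c'|^2/(4\lambda^2s)}\,dP\,dP\le Cs^{d/2}$. Integrating (2) over both contexts shows that the spectral measure of $F$ is at most a constant times that of the Matérn-$(\nu+d/2)$ kernel on $\mathbb R^{D_x}$. Taking $j=2$ in (16) gives (b).

For (c), recall that the Matérn RKHS norm is at most a constant times the Sobolev norm of order $\nu+(D_x+D_c)/2$ of any extension (Wendland 2005, Chapter 10). For $R\le1$, let $\chi_R$ be the indicator of the $2R$-neighborhood of $\operatorname{supp}P$, mollified at scale $R$. It equals one on $\operatorname{supp}P$, its derivatives of order $j$ are $O(R^{-j})$, and its support has volume $O(R^{D_c-d})$.

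Let $\varphi$ be a fixed smooth, compactly supported function of the appropriate dimension. Computing integer Sobolev norms and interpolating gives, as functions of $(x,c)$,
$$\Big\|\varphi\Big(\frac{x-z}R\Big)\chi_R(c)\Big\|\le CR^{-\nu-d/2},\qquad\Big\|\varphi\Big(\frac{(x,c)-(z,c')}R\Big)\Big\|\le CR^{-\nu}.\tag{18}$$

From now on, $\psi$ denotes a smooth cutoff with values in $[0,1]$, equal to one on the unit ball and zero outside the ball of radius two. If $\theta<2$, then (c) holds with a small multiple of $r^\theta\psi((x-z)/r)\chi_r(c)$. If $\theta=2$, it holds with a small multiple of $-|x-z|^2$.

Finally, $\kappa=0$ if $\alpha=\theta/2$. Otherwise $\alpha=\nu$ and $\theta-\nu\le d/2$, so
$$\kappa=\frac12-\frac{\nu}{2(\theta-\nu)}\le\frac12-\frac\nu d.$$

**Product kernel.** Let $k_{\mathcal X}$ be the SE factor and let $m_P=\int k_{\mathcal C}(c,\cdot)\,P(dc)$, which is nonzero. Then $\Phi(x)=k_{\mathcal X}(x,\cdot)\otimes m_P$. Parts (a) and (b) follow from (16) for $k_{\mathcal X}$. Part (c) holds with $g=\Phi(z)$, because $\bar g(x)=\|m_P\|^2e^{-|x-z|^2/(2\lambda^2)}$. If $k_{\mathcal C}$ is SE, covering the whole cube and using (16) with $\gamma=D_c<j$ gives $w_m=O(1/m)$. ∎

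### A.5 Proof of the Optimal Regret

The upper bounds in Theorem 2 follow from Theorem 1 and Proposition 1. We prove the lower bound, first for the Matérn kernel. Note that $\theta\in(1,2]$.

Since $x_1$ is independent of $f$, Lemma 1(iv) gives $\mathbb E\Delta(x_1)=\mathbb E\Delta(0)\ge p_0$. It remains to prove $\mathrm{BCR}(T)\gtrsim\tau\sqrt T$ in two cases:

- the *noise case*, where $\tau=\sigma\ge T^{-1/2}$;
- the *context case*, where $\tau=T^{-\nu/d}$ and $2\nu<d$.

Put $\epsilon=\tau/\sqrt T\in[1/T,1]$ and $\eta=p_0/10$. We may assume $\mathrm{BCR}(T)\le\eta T\epsilon$. Fix a round $t$ with $\mathbb E\Delta(x_t)\le\mathrm{BCR}(T)/T$, and write $z=x_t$. We show that $\mathbb E\Delta(z)\gtrsim\epsilon$.

**Step 1: the cost of each observation.** For $i<t$, put $\zeta_i=\sigma^{-2}$ in the noise case. In the context case, put $\zeta_i=r_i^{-2\nu}$, where
$$r_i=\min\Big\{b_0T^{-1/d},\ \tfrac15\min_{j<t,\,j\ne i}|c_i-c_j|\Big\}$$
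and $b_0$ is a small constant chosen in Step 3.

The context $c_i$ is independent of $(f,x_i,(c_j)_{j\ne i})$. Hence $\mathbb P(r_i<\rho\mid f,x_i)\le CT\rho^d$ for $\rho\le b_0T^{-1/d}$. Since $2\nu<d$, integration gives $\mathbb E[\zeta_i\mid f,x_i]\le C/\tau^2$. In both cases, therefore,
$$\mathbb E\sum_{i<t}(\Delta(x_i)+\epsilon)\zeta_i\le CT\epsilon/\tau^2=C/\epsilon.\tag{19}$$

**Step 2: an event of constant probability.** Let $u\le\epsilon^{1/\theta}/4$ be a deterministic positive number, chosen in Step 4. Put $\mathbf u=(u,0,\dots,0)$. When $z^{(1)}\in[1/4,3/4]$, put $v=\Phi(z+\mathbf u)-\Phi(z-\mathbf u)$.

Each of the following statements fails with probability at most $\eta$, for constants independent of $u$.

1. $\Delta(z)<\epsilon$, by Markov's inequality.
2. The conclusion of Lemma 1(iii) holds.
3. $\sum_{i<t}(\Delta(x_i)+\epsilon)\zeta_i\le C/\epsilon$, by (19).
4. $|F(x+\mathbf u)+F(x-\mathbf u)-2F(x)|\le Cu^\theta\log^2(e/u)$ for all $x$ with $x^{(1)}\in[1/4,3/4]$, by Assumption 1(b) and (7).
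5. If $v$ is defined, then $|f[v]|\ge\eta|v|_t$, because $f[v]$ is conditionally Gaussian with standard deviation $|v|_t$.

With probability at least $p_0/2$, all five hold together with the event of Lemma 1(iv). Then $z^{(1)}\in[1/4,3/4]$, so $v$ is defined. We work on this event.

**Step 3: the slope remains uncertain.** Let $R=1$ if $\theta=2$, and $R=\epsilon^{1/\theta}$ otherwise. Define
$$g_0(x,c)=(x-z)^{(1)}\,\psi\big((x-z)/R\big)\chi_R(c).$$
Then $\langle g_0,v\rangle=2u$, and (18) gives $\|g_0\|^2\le C\epsilon^{2/\theta-2}$. We also have
$$g_0(x_i,c_i)^2\lesssim\epsilon^{2/\theta-1}(\Delta(x_i)+\epsilon).$$
For $\theta<2$, this follows from $|g_0|\le2R$. For $\theta=2$, it follows from $|g_0(x_i,c_i)|\le|x_i-z|$ and statements 1 and 2. Statement 3 now yields
$$\|g_0\|^2+\sum_{i<t}g_0(x_i,c_i)^2\zeta_i\lesssim\epsilon^{2/\theta-2}.\tag{20}$$
In the noise case, (6) and (20) imply
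$$|v|_t\gtrsim u\,\epsilon^{1-1/\theta}.\tag{21}$$

In the context case, let $\psi_i(x,c)=\psi(((x,c)-(x_i,c_i))/r_i)$ and
$$g=g_0-\sum_{i<t}g_0(x_i,c_i)\psi_i.$$
The $\psi_i$ have disjoint supports, so $g$ vanishes at every observed point.

For disjointly supported functions, the squared Sobolev norm of the sum is at most a constant times the sum of the squared norms. This holds for fractional orders too, since at most two summands contribute at each pair of points in the Gagliardo double integral. Thus (18) and (20) give $\|g\|^2\lesssim\epsilon^{2/\theta-2}$.

It remains to check that the bumps do not cancel the slope. We have $\langle\psi_i,v\rangle=0$ unless $|x_i-z|\le2r_i+u$. In that case,
$$|g_0(x_i,c_i)\langle\psi_i,v\rangle|\le(2r_i+u)\cdot Cr_i^d\min\{1,u/r_i\}\le Cur_i^d.$$
These terms sum to at most $Cub_0^d$, which is at most $u$ for small $b_0$. Hence $\langle g,v\rangle\ge u$, and (6) again gives (21).

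**Step 4: from slope to regret.** By statements 4 and 5 and (21), for some $\Lambda=C\ell^C$,
$$2\Delta(z)\ge2\max_\pm F(z\pm\mathbf u)-2F(z)\ge u\,\epsilon^{1-1/\theta}/\Lambda-Cu^\theta\log^2(e/u).$$
Choose $u=\epsilon^{1/\theta}/(C'\ell^{C'})$. Since $\theta>1$, a large enough $C'$ makes the second term at most half of the first. Then $\Delta(z)\gtrsim\epsilon$ with probability at least $p_0/2$. Consequently,
$$\mathrm{BCR}(T)\ge T\,\mathbb E\Delta(z)\gtrsim\tau\sqrt T.$$

For the SE kernel, only the noise case is needed. Take $g_0(x,c)=(x-z)^{(1)}k_{\mathcal X}(z,x)m_P(c)$. It satisfies $\|g_0\|\le C$, $|g_0(x,c)|\le|x-z|$ and $\langle g_0,v\rangle\ge u/C$. The same proof applies with $\theta=2$. ∎

### A.6 Proof of the Lower Bound for SBO-KDE

Put
$$h=T^{-1/(2\nu+d)},\qquad S=h^{-\nu(2\nu-2+d)/(2\nu-2)},\qquad\mathcal B=1+\mathrm{BCR}(T).$$
Then $S$ is the rate claimed in Theorem 3. We may assume that $T$ is large and that $\mathcal B\le S$. Note that $\theta=2$.

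**Step 1: an event of positive probability.** Each of the following statements fails with probability at most $p_0/10$.

1. $\sum_{t\le T}|x_t-x^*|^2\lesssim\mathcal B$.
2. $\sum_{t\le T}\mathbf 1\{|x_t-x^*|\le h\}\int\sigma_t^2(x_t,c)\,P(dc)\lesssim Th^{2\nu}$.
3. For every $t\le T$, all second differences of $\mu_t$ with step $u$ in the first coordinate are at most $Cu^2$ in absolute value.
4. $Q_t\le C_QP$ in all but $T/10$ rounds.

Statement 1 follows from Lemma 1(iii) and Markov's inequality. Statement 4 follows from the hypothesis and Markov's inequality.

For statement 2, $c_t$ is independent of $(f,\mathcal D_{t-1},x_t)$. So the left side has the same expectation as $\sum_t\mathbf 1\{|x_t-x^*|\le h\}\sigma_t^2(x_t,c_t)$. By (17), and (10) with $\omega=1$, this sum is always $\lesssim h^{-d}+Th^{2\nu}=2Th^{2\nu}$.

For statement 3, the paths are $C^2$ and $Y=\sup|\partial_1^2f|$ is integrable, because $\nu>2$. The second differences of $\mu_t$ are bounded by $u^2\,\mathbb E[Y\mid\mathcal D_{t-1}]$, and Doob's maximal inequality applies.

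Fix an outcome on which these four statements and the event of Lemma 1(iv) all hold.

**Step 2: a typical round.** We have
$$\mathcal B/T\le h^{\nu+d(\nu-2)/(2\nu-2)},$$
which is polynomially smaller than $h^2$. By statement 1, all but $T/10$ rounds satisfy $|x_t-x^*|^2\lesssim\mathcal B/T$, and hence $|x_t-x^*|\le h$. Using statements 2 and 4 as well, we find such a round $t>T/2$ for which $z=x_t$ satisfies
$$Q_t\le C_QP,\qquad\sum_{i<t}|x_i-z|^2\lesssim\mathcal B,\qquad\int\sigma_t(z,c)\,Q_t(dc)\lesssim h^\nu.$$

Let $u=h^{\nu/2}$ and $\mathbf u=(u,0,\dots,0)$. By Lemma 1(iv), both $z+\mathbf u$ and $z-\mathbf u$ lie in $\mathcal X$. The acquisition value at $z$ is at least the average of its values at these two points. Statement 3 therefore gives
$$\int\sigma_t(z+\mathbf u,c)\,Q_t(dc)\le2\int\sigma_t(z,c)\,Q_t(dc)+\frac{Cu^2}{\sqrt{\beta_t}}\lesssim h^\nu.\tag{22}$$

**Step 3: uncertainty at the neighboring decision.** Let $\rho=\mathcal B^{-1/(2\nu-2+d)}$. Then $1\ge\rho\ge h^{\nu/(2\nu-2)}\ge u$. For each $c$, consider
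$$g(x,c')=(x-z)^{(1)}\,\psi\big(((x,c')-(z,c))/\rho\big).$$
It satisfies $g(z+\mathbf u,c)=u$, and $\|g\|^2\le C\rho^{2-2\nu}$ by (18). By (6),
$$\sigma_t(z+\mathbf u,c)\ge u\Big(C\rho^{2-2\nu}+\sigma^{-2}\sum_{i<t}|x_i-z|^2\,\mathbf 1\{|c_i-c|\le2\rho\}\Big)^{-1/2}.$$
Each ball of radius $2\rho$ has $Q_t$-mass at most $C\rho^d$. Jensen's inequality gives
$$\int\sigma_t(z+\mathbf u,c)\,Q_t(dc)\gtrsim u\big(\rho^{2-2\nu}+\mathcal B\rho^d\big)^{-1/2}\gtrsim u\rho^{\nu-1}.$$
Comparing with (22), we obtain $\rho^{\nu-1}\lesssim h^{\nu/2}$. This is equivalent to $\mathcal B\gtrsim S$, as claimed.

**Step 4: the KDE satisfies the hypothesis.** Let $Q_t$ be the KDE restricted to $\mathcal C$ and normalized. Normalization does not change the maximizer in (4). Each Gaussian component is centered in the cube, so it puts at least a constant mass on $\mathcal C$.

Let $h_t=t^{-1/(4+D_c)}$. The density of $P$ is bounded and $th_t^{D_c}/\log t\to\infty$. By Chernoff's bound, with probability tending to one, every grid cube of side $h_t$ contains at most $Cth_t^{D_c}$ contexts. Summing the Gaussian tails over these cubes bounds the KDE by a constant. Since the density of $P$ is bounded away from zero, $\mathbb P(Q_t\le C_QP)\to1$ for some constant $C_Q$. ∎
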